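# On the minimax cost of MCMC estimation via an atom built from a pilot run

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the worst case, the usual MCMC average needs of order $\tau/\varepsilon^2$ steps to estimate the mean of a $[0,1]$-valued function with root mean square error $\varepsilon$, where $\tau$ is the relaxation time. We show that this cost can be beaten when the stationary probabilities are known up to a constant factor. All states visited by a pilot run are merged into one atom, and a second run is simulated with this atom. For every irreducible chain on a finite space, two runs of length $n$ started in stationarity give an unbiased estimator with variance at most $\min\{\tau/n,\,8Q^2/n^2\}$. Here $Q$ is the Euclidean norm of the vector of all relaxation times. For small $\varepsilon$, we prove that $\min\{\tau/\varepsilon^2,\,Q/\varepsilon\}$ is, up to absolute constants, the minimax cost over reversible chains with given bounds $\tau$ and $Q$, among all methods that use the chain as a black box. Among methods that spread their steps according to the stationary law, it is the minimax cost for every prescribed bound on the whole spectrum. We also give upper bounds for countable spaces with a spectral gap, for runs without restarts, and for reversible Hilbert–Schmidt kernels with a computable density.

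**Keywords:** Markov Chain Monte Carlo, atom, run length, relaxation time, intersections of trajectories, minimax lower bound.

## 1. Introduction

Markov Chain Monte Carlo (MCMC) is the standard way of computing an expected value $\pi(h)=\mathbb E_\pi h(X)$ when $\pi$ is known only through weights $w=Z\pi$ with an unknown constant $Z$. Two numbers govern such a simulation. The first, $n_{\rm stat}$, is the time needed to come close to $\pi$. The second, $n_{\rm Var}$, is the number of further steps needed to reach a prescribed error $\varepsilon$. This paper is about the second number, so our runs start from $\pi$.

For $0\le h\le1$ and a chain with relaxation time $\tau$, the trajectory average has variance $O(\tau/n)$. This gives the classical answer $n_{\rm Var}=O(\tau/\varepsilon^2)$ (Aldous, 1987; for bounds based on regeneration see Łatuszyński et al., 2013). The average is asymptotically efficient if nothing is known about the kernel (Greenwood and Wefelmeyer, 1995). But the experimenter does know the weights of the visited states.

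Romaniuk (2007) proposed to determine both numbers from visits to atoms and renewal sets. In his example, a partly heuristic rule gave a much smaller $n_{\rm Var}$ with two atoms than with one. He left open how the answer depends on the number of special sets, their allocation, and the modes of the target. The variance of the plain average cannot depend on the atoms used to analyse it, so a real gain requires another estimator. On a discrete space every state is an atom. We therefore ask how small $n_{\rm Var}$ can be made when all of them may be used.

For a finite chain, let $\tau=t_1\ge t_2\ge\dots$ be all the relaxation times and let $Q=(\sum_jt_j^2)^{1/2}$. Our answer, in the worst-case sense specified below, is

$$
n_{\rm Var}\asymp\min\Big\{\frac{\tau}{\varepsilon^2},\ \frac{Q}{\varepsilon}\Big\}. \tag{1}
$$

The result has three parts.

Firstly, one estimator attains (1) for every irreducible finite chain, reversible or not (Theorem 1). It needs no knowledge of $\tau$, $Q$, $Z$ or the modes. When a few slow modes dominate, $Q$ is comparable to $\tau$, and the error decreases like $\tau/n$ instead of $\sqrt{\tau/n}$. The gain starts at accuracy of order $\tau/Q$. It can come long before the state space is covered.

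Secondly, for small $\varepsilon$ no black-box method does better on the class of reversible chains with given bounds $\tau$ and $Q$ (Theorem 5). This includes methods that restart adaptively from visited states. For *balanced* methods, defined in Section 4, (1) is exact for every prescribed bound on the whole spectrum.

Thirdly, the gain persists in other settings:

- On a countable space with a spectral gap, the variance is always $o(1/n)$ (Corollary 1).
- In a finite reversible chain, slow modes with bounded eigenfunctions cost only a factor $\log(1/\varepsilon)$ (Theorem 2).
- On a finite space, the error $O(Q/n)$ can be obtained by post-processing two ordinary runs (Theorem 3).
- For reversible Hilbert–Schmidt kernels with a computable density, the relaxation times enter only a term of order $1/n^2$ in the variance bound (Theorem 4).

Several ingredients are known. Estimators based on many regeneration states were studied by Calvin et al. (2006). Avrachenkov et al. (2015) merge a set of vertices into a "super-node", which they also select from a preliminary crawl, and bound the variance of the tours by the spectral gap. Douc et al. (2022) resample inside a given region. Our estimator belongs to this family. Collapsed chains and the extremal characterization of hitting times are treated by Aldous and Fill (2002). The quantity $Q$ appears in Peres et al. (2017), who prove that it is comparable to the intersection time of two trajectories for transitive reversible lazy chains. Ben-Hamou et al. (2018) use weighted intersections to estimate the size of a graph up to a constant factor, with lower bounds of birthday type. For independent samples from a space of $N$ points, Beretta and Tětek (2022) estimate $Z$ at the optimal cost $\sqrt N/\varepsilon$.

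Errors below $n^{-1/2}$ have been obtained from smoothness (Azaïs et al., 2018) and by derandomizing known transition probabilities (Holroyd and Propp, 2010). Our results on discrete spaces use neither. To the best of our knowledge, the bound $Q/n$ for expected values and the characterization (1) are new.

Section 2 contains the definitions and a variance inequality. The estimators are analysed in Section 3, and the lower bound is proved in Section 4. Section 5 gives examples, and Section 6 lists what remains open.

## 2. Basic definitions and theorems

Except in Section 3.5, the space $\mathcal X$ is finite or countable and has at least two points. The kernel $P$ is irreducible with stationary distribution $\pi=w/Z$, and $h:\mathcal X\to[0,1]$. We write $\langle f,g\rangle=\pi(fg)$, with norm $\|\cdot\|$, and $T_S=\min\{i\ge0:X_i\in S\}$.

**Definition 1.** A set $S$ is an *atom* of a kernel if its transition law is the same from all points of $S$.

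The Dirichlet form of $P$ is

$$
\mathcal E(g)=\langle g,(I-P)g\rangle=\tfrac12\mathbb E_\pi\big(g(X_1)-g(X_0)\big)^2 .
$$

**Definition 2.** The *relaxation time* $\tau$ is the least constant such that $\operatorname{Var}_\pi g\le\tau\mathcal E(g)$ for all $g\in L^2(\pi)$. We assume $\tau<\infty$. Let $G$ be the inverse of $I-(P+P^*)/2$ on centred functions, with $G1=0$. If $|\mathcal X|=d+1$ is finite, the nonzero eigenvalues $\tau=t_1\ge\dots\ge t_d$ of $G$ are the *relaxation times*, and $Q^2=\sum_jt_j^2$.

For a reversible chain, $t_j=1/(1-\beta_j)$, where the $\beta_j$ are the eigenvalues of $P$ other than $1$. By the Cauchy–Schwarz inequality,

$$
\operatorname{Cov}_\pi(f,g)^2\le\langle f,Gf\rangle\,\mathcal E(g). \tag{2}
$$

For a finite set $A$, let $G_A=1_AG1_A$, where $1_A$ acts by multiplication, and let $Q_A^2=\operatorname{tr}G_A^2$. Then $Q_A^2\le|A|\tau^2$. If $\mathcal X$ is finite, then $Q_{\mathcal X}=Q$.

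The next lemma is a discrete-time form of a standard inequality (see Komorowski et al., 2012). It does not require reversibility.

**Lemma 1.** *Let $(X_i)$ be a stationary chain on any measurable space. Suppose that $f\in L^2(\pi)$ and that $\operatorname{Cov}_\pi(f,g)^2\le v\,\mathcal E(g)$ for all $g\in L^2(\pi)$, where $v\ge0$. Then*

$$
\operatorname{Var}\Big(\frac1n\sum_{i=1}^nf(X_i)\Big)\le\frac{4v}{n}.
$$

*Proof.* We may assume $\pi(f)=0$. Put $u_m=\sum_{k<m}P^kf$ and $s=\sum_{m=1}^n\langle f,u_m\rangle$. Expanding the square gives

$$
\operatorname{Var}\Big(\sum_{i=1}^nf(X_i)\Big)=2s-n\|f\|^2. \tag{3}
$$

Since $f=u_{m+1}-Pu_m$ and $u_{m+1}-u_m=P^mf$,

$$
\langle f,u_m\rangle=\mathcal E(u_m)+\tfrac12\big(\|u_{m+1}\|^2-\|u_m\|^2-\|P^mf\|^2\big).
$$

Summing over $m$ gives $\sum_m\mathcal E(u_m)\le s+(n+1)\|f\|^2/2$. By assumption, $2\langle f,u_m\rangle\le v+\mathcal E(u_m)$. Hence $2s\le nv+s+(n+1)\|f\|^2/2$, and (3) is at most $2nv+\|f\|^2$. Finally, $\|f\|^4\le v\mathcal E(f)\le2v\|f\|^2$, so $\|f\|^2\le2v$. ■

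Let $\mu=n^{-1}\sum_{i=1}^n\delta_{X_i}$ be the empirical measure of a stationary run, and let $\xi=\mu/\pi-1$. Then $\langle\xi,f\rangle=\mu(f)-\pi(f)$. Lemma 1 and (2) give

$$
\mathbb E\langle\xi,f\rangle^2\le\frac4n\langle f,Gf\rangle. \tag{4}
$$

If $C$ is a positive semidefinite operator of finite rank, applying (4) to its eigenvectors gives

$$
\mathbb E\langle\xi,C\xi\rangle\le\frac4n\operatorname{tr}(CG). \tag{5}
$$

## 3. Proposal for the estimation method

### 3.1. Introducing the glued chain

Let $S$ be a finite nonempty set. Define a kernel $R$ by $R(x,\cdot)=\pi(\cdot\mid S)$ for $x\in S$, and $R(x,\cdot)=\delta_x$ otherwise. The *glued chain* has kernel $P_S=RP$. Whenever it is in $S$, it draws a point of $S$ with probability proportional to $w$ and takes its next step from there.

The set $S$ is an atom of $P_S$, and $\pi P_S=\pi$. The function $h_S=Rh$ equals $h$ outside $S$ and equals the $w$-weighted mean of $h$ on $S$. Neither construction requires $Z$. For a stationary glued chain $Y_1,\dots,Y_n$, put

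$$
\hat\theta_S=\frac1n\sum_{i=1}^nh_S(Y_i).
$$

**Lemma 2.** *The estimator $\hat\theta_S$ is unbiased for $\pi(h)$, and*

$$
\operatorname{Var}\hat\theta_S\le\min\Big\{\frac{\tau}{n},\ \frac{2\,\mathbb E_\pi(T_S\wedge n)}{n}\Big\}.
$$

*Proof.* Unbiasedness follows from $\pi R=\pi$.

Identifying the points of $S$ turns $(Y_i)$ into a Markov chain. Functions on its state space are the functions $g$ that are constant on $S$. For these, $Rg=g$. Since $R$ is self-adjoint, the Dirichlet form of this chain is $\langle g,(I-RP)g\rangle=\mathcal E(g)$, and $\operatorname{Cov}_\pi(h_S,g)=\operatorname{Cov}_\pi(h,g)$. Lemma 1 therefore applies with $v=\tau\operatorname{Var}_\pi h\le\tau/4$. This is the first bound.

For the second, let $u_m=\sum_{k<m}P_S^kh_S$. It has a constant value $u_m^*$ on $S$. The time $T_S$ has the same law under $P$ and $P_S$. With $\sigma=T_S\wedge m$, the strong Markov property for the glued chain started at $Y_0=x$ gives

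$$
u_m(x)-u_m^*=\mathbb E_x\Big[\sum_{k<\sigma}h_S(Y_k)-\big(u_m^*-u_{m-\sigma}^*\big)\Big].
$$

Both terms in the bracket lie in $[0,\sigma]$. Thus $|u_m(x)-u_m^*|\le\mathbb E_x(T_S\wedge m)$. As in (3),

$$
n^2\operatorname{Var}\hat\theta_S\le2\sum_{m=1}^n\big\langle h_S-\pi(h),\,u_m-u_m^*\big\rangle\le2n\,\mathbb E_\pi(T_S\wedge n).\qquad■
$$

So we need a set that is hit quickly. The next lemma shows that any measure close to $\pi$, in the sense defined by $G$, has such a set as its support. Put

$$
H(S)=\sup\Big\{\frac{\pi(g)^2}{\mathcal E(g)}:\ g\in L^2(\pi),\ g\ne0,\ g|_S=0\Big\},\qquad H(\mathcal X)=0 .
$$

**Lemma 3.** *We have $\mathbb E_\pi T_S\le H(S)$. If $\mu$ is a probability measure on $S$ and $\xi=\mu/\pi-1$, then for every finite $A$,*

$$
\mu(A)\sqrt{H(S)}\le\sqrt{\langle\xi,G_A\xi\rangle}+\sqrt{\tau\,\pi(A^c)}. \tag{6}
$$

*Proof.* For $0<s<1$, the bounded function $u(x)=\sum_{k\ge0}s^k\Pr_x(T_S>k)$ vanishes on $S$. Outside $S$ it satisfies $u=1+sPu$, so $(I-P)u\le1$ there. Hence $\mathcal E(u)\le\pi(u)$, and $\pi(u)\le H(S)$. Letting $s\uparrow1$ proves the first claim.

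Now let $g$ vanish on $S$, and put $\bar g=g-\pi(g)$. Then

$$
-\pi(g)\mu(A)=\mu(1_A\bar g)=\langle1_A\xi,\bar g\rangle-\pi(1_{A^c}\bar g).
$$

By (2), the first term on the right has absolute value at most $\sqrt{\langle\xi,G_A\xi\rangle\mathcal E(g)}$. The second has absolute value at most $\sqrt{\pi(A^c)}\,\|\bar g\|\le\sqrt{\tau\pi(A^c)\mathcal E(g)}$. ■

### 3.2. Finding the value of $n_{\rm Var}$

The method has two stages.

1. Simulate a stationary pilot run $X_1,\dots,X_n$ with kernel $P$, and put $S=\{X_1,\dots,X_n\}$.
2. From an independent stationary starting point, simulate $Y_1,\dots,Y_n$ with kernel $P_S$, and return $\hat\theta=\hat\theta_S$.

**Theorem 1.** *The estimator $\hat\theta$ is unbiased. If $\mathcal X$ is finite, then*

$$
\operatorname{Var}\hat\theta\le\min\Big\{\frac\tau n,\ \frac{8Q^2}{n^2}\Big\}. \tag{7}
$$

*If $\mathcal X$ is finite or countable and $\tau<\infty$, then for every finite set $A$,*

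$$
\operatorname{Var}\hat\theta\le\frac{64\,Q_A^2}{n^2}+\frac{32\,\tau\,\pi(A^c)}{n}. \tag{8}
$$

*Proof.* Given the pilot run, $\hat\theta$ is unbiased. Its variance is therefore the mean of the conditional variance, which is at most $\tau/n$ by Lemma 2.

Let $\mu$ be the empirical measure of the pilot run. By (5),

$$
\mathbb E\langle\xi,G_A\xi\rangle\le\frac4n\operatorname{tr}(G_AG)=\frac{4Q_A^2}{n}.
$$

For finite $\mathcal X$, take $A=\mathcal X$. Lemmas 2 and 3 bound the conditional variance by $2\langle\xi,G\xi\rangle/n$, which proves (7).

If $\pi(A^c)>1/4$, then (8) follows from the bound $\tau/n$. Suppose $\pi(A^c)\le1/4$. On the event $\mu(A)\ge1/2$, Lemmas 2 and 3 bound the conditional variance by

$$
\frac{16}{n}\big(\langle\xi,G_A\xi\rangle+\tau\pi(A^c)\big).
$$

By (4) and Chebyshev's inequality, the complementary event has probability at most $64\tau\pi(A^c)/n$. On it, the conditional variance is at most $1/4$. Adding the two contributions gives (8). ■

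The set $A$ is not an input of the method, so we may optimize over it.

**Corollary 1.** *For every irreducible chain on a countable space with $\tau<\infty$, we have $n\operatorname{Var}\hat\theta\to0$. If the mass outside the $k$ most probable states is $O(e^{-k^a})$ for some $a>0$, then $\operatorname{Var}\hat\theta=O((\log n)^{1/a}/n^2)$.*

*Proof.* In (8), first let $n\to\infty$ and then let $A$ increase to $\mathcal X$. For the second claim, take the $\lceil(\log n)^{1/a}\rceil$ most probable states and use $Q_A^2\le|A|\tau^2$. ■

**Remark 1.** Suppose that the two starting points are independent and each is within total variation distance $\varepsilon_1$ of $\pi$. Then the mean square error increases by at most $2\varepsilon_1$. Any bound on $n_{\rm stat}$ can thus be combined with Theorem 1.

**Remark 2.** On a finite space, let $S$ consist instead of $k$ independent draws from $\pi$. Then $\mathbb E\langle\xi,G\xi\rangle=\sum_jt_j/k$, and the same proof gives variance at most $2\sum_jt_j/(kn)$. This bounds the effect of the number of atoms under random allocation.

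### 3.3. The case of a few slow modes

When the slow eigenfunctions are bounded, the slow part of $Q$ can be removed from the term of order $1/\varepsilon$. Let $\mathcal X$ be finite, let $P$ be reversible, and let $\varphi_j$ be orthonormal eigenfunctions corresponding to $t_j$. For $1\le k\le d$, put

$$
B_k=\max_x\sum_{j\le k}t_j\varphi_j(x)^2,\qquad Q_{>k}^2=\sum_{j>k}t_j^2 .
$$

**Theorem 2.** *For a finite reversible chain, $n\ge2$ and $b=6Q_{>k}^2/n^2$,*

$$
\operatorname{Var}\hat\theta\le2e^{-n/(8B_k)}+2b\big(1+\log_+(1/b)\big),
$$

*where the last term is zero if $b=0$. In particular, for $\varepsilon\le1/2$, root mean square error $\varepsilon$ is attained with*

$$
n=O\Big(B_k\log(1/\varepsilon)+\frac{Q_{>k}}{\varepsilon}\sqrt{\log(1/\varepsilon)}\Big).
$$

*Proof.* Let $\Gamma$ be a nonempty proper subset of $\mathcal X$. If $g$ vanishes on $\Gamma$, then

$$
\|g\|^2=\operatorname{Var}_\pi g+\pi(g)^2\le(\tau+H(\Gamma))\,\mathcal E(g).
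$$

The restriction of $P$ to $\Gamma^c$ is self-adjoint and has nonnegative entries. Its norm is therefore its largest eigenvalue, which is at most $1-1/(\tau+H(\Gamma))$. Since $n-1\ge n/2$,

$$
\Pr(S\cap\Gamma=\emptyset)\le\exp\Big(-\frac{n}{2(\tau+H(\Gamma))}\Big). \tag{9}
$$

This is trivially true for $\Gamma=\mathcal X$ as well.

We now exchange the roles of the two runs. Let $\Gamma$ be the set of the first $m$ states of an independent stationary $P$-chain, and let $\mu'$ be their empirical measure. This chain has $T_S\ge m$ exactly when $S\cap\Gamma=\emptyset$. By Lemma 3 and Jensen's inequality,

$$
H(\Gamma)\le\sum_jt_j\mu'(\varphi_j)^2\le B_k+V,\qquad V=\sum_{j>k}t_j\mu'(\varphi_j)^2 .
$$

By (4), $\mathbb EV\le4Q_{>k}^2/m$. Also $\tau\le B_k$. Thus the right side of (9) is at most

$$
e^{-n/(8B_k)}+e^{-n/(4V)}\le e^{-n/(8B_k)}+\frac{4V}{en}.
$$

Averaging over both runs gives

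$$
\Pr(T_S\ge m)\le e^{-n/(8B_k)}+\min\{1,bn/m\}.
$$

Sum over $m=1,\dots,n$ and apply Lemma 2. The result follows from $\int_0^1\min\{1,b/x\}\,dx\le b(1+\log_+(1/b))$. ■

### 3.4. The case of runs without restarts

The rate $Q/n$ can also be obtained after the simulation has ended. Let $\mu$ and $\mu'$ be the empirical measures of two independent stationary runs of $P$, each of length $n$. Define a measure on their common states by

$$
\kappa(x)=\frac{\mu(x)\mu'(x)}{w(x)}.
$$

Its total mass is a weighted intersection count of the kind used by Ben-Hamou et al. (2018). Let $\tilde\theta$ be the projection onto $[0,1]$ of

$$
\mu(h)+\mu'(h)-\frac{\kappa(h)}{\kappa(1)}, \tag{10}
$$

and put $\tilde\theta=1/2$ if the runs do not meet. The average over the intersections carries the first-order errors of both runs, so these errors cancel in (10).

**Theorem 3.** *For every irreducible chain on a finite space,*

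$$
\big(\mathbb E(\tilde\theta-\pi(h))^2\big)^{1/2}\le\frac{24\,Q}{n}.
$$

*Proof.* For $|f|\le1$, put $D_f=\langle\xi,f\xi'\rangle$, and let $M_f$ denote multiplication by $f$. Apply (4) conditionally on $\xi'$, and then apply (5) to $\xi'$. This gives

$$
\mathbb ED_f^2\le\frac{16}{n^2}\operatorname{tr}(M_fGM_fG)\le\frac{16Q^2}{n^2},
$$

by the Cauchy–Schwarz inequality for the Hilbert–Schmidt norm.

Take $f=h-\pi(h)$ and $a=\mu(f)+\mu'(f)$, so that $|a|\le2$. Since $Z\kappa=(1+\xi)(1+\xi')\pi$, we have $Z\kappa(f)=a+D_f$ and $Z\kappa(1)=1+D_1$. The error of (10) is therefore

$$
a-\frac{a+D_f}{1+D_1}=\frac{aD_1-D_f}{1+D_1}.
$$

If $|D_1|\le1/2$, it follows that $|\tilde\theta-\pi(h)|\le4|D_1|+2|D_f|$. If $|D_1|>1/2$, the same inequality holds because its left side is at most $1$. Taking $L^2$ norms completes the proof. ■

### 3.5. The case of a continuous state space

On a continuous space two runs need not meet, and we replace each pilot state by its transition density. Such mixtures have been used for importance sampling by Schuster and Klebanov (2021).

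Suppose that $\pi$ has density $w/Z>0$ and that $P$ is reversible with a computable density $p(x,y)$. Suppose also that $P$ is Hilbert–Schmidt on $L^2(\pi)$ and that $1$ is a simple eigenvalue. With $\beta_j$ denoting the other eigenvalues, put

$$
Q_*^2=\sum_j\frac{\beta_j^2}{(1-\beta_j)^2}<\infty .
$$

After a stationary pilot run, let $q(y)=n^{-1}\sum_{i=1}^np(X_i,y)$. Let $P_q$ be the independence Metropolis–Hastings kernel with proposal $q$ and target $\pi$. Let $\check\theta$ be the average of $h$ over $n$ states of the chain $(P+P_q)/2$, started independently from $\pi$.

**Theorem 4.** *Under these assumptions, $\check\theta$ is unbiased and*

$$
\operatorname{Var}\check\theta\le\frac{32}{n}+\frac{288\,Q_*^2}{n^2}.
$$

*Proof.* Given the pilot run, the second chain is stationary, so $\check\theta$ is conditionally unbiased. Write $t_j=1/(1-\beta_j)\ge1/2$. The density of $q$ with respect to $\pi$ is, almost surely,

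$$
\rho=1+\sum_j\beta_j\mu(\varphi_j)\varphi_j .
$$

Put $V=\langle\rho,G\rho\rangle=\sum_jt_j\beta_j^2\mu(\varphi_j)^2$. Lemma 1 gives $\mathbb EV\le4Q_*^2/n$. Also $\|\rho\|^2\le1+2V$. The Dirichlet form of $P_q$ is

$$
\mathcal E_q(g)=\tfrac12\iint\min\{\rho(x),\rho(y)\}\,(g(x)-g(y))^2\,\pi(dx)\pi(dy).
$$

For $g\in L^2(\pi)$, let $F=|g-\langle\rho,g\rangle|$. Then $\mathcal E(F)\le\mathcal E(g)$, and (2) gives

$$
|\operatorname{Cov}_\pi(h,g)|\le\pi(F)\le\langle\rho,F\rangle+\sqrt{V\mathcal E(g)} .
$$

By the Cauchy–Schwarz inequality and $(ab)^2/\min\{a,b\}\le ab(a+b)$,

$$
\langle\rho,F\rangle\le\iint\rho(x)\rho(y)|g(x)-g(y)|\,\pi(dx)\pi(dy)\le2\|\rho\|\sqrt{\mathcal E_q(g)} .
$$

Hence $\operatorname{Cov}_\pi(h,g)^2\le(4+9V)(\mathcal E(g)+\mathcal E_q(g))$. Apply Lemma 1 to $(P+P_q)/2$ with $v=8+18V$, and average over the pilot run. ■

## 4. Finding a lower bound for $n_{\rm Var}$

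An *instance* consists of an irreducible reversible kernel $P$ on a finite set of labels, weights $w\propto\pi$, and a function $h$ with values in $[0,1]$. Fix a sequence $t=(t_1,\dots,t_d)$ with $t_1\ge\dots\ge t_d\ge1$. Let $\mathcal C(t)$ be the class of instances with at most $d+1$ states whose $j$-th relaxation time is at most $t_j$ for every $j$.

**Definition 3.** A *method* receives two independent draws from $\pi$. It may then repeatedly choose a state $x$ that it has already seen and obtain a draw from $P(x,\cdot)$. Each such request is one *step*. The choices may be adaptive and randomized. The method learns the label, the weight and the value of $h$ of each state it sees, and nothing else about the instance. It knows $t$ and $\varepsilon$.

A method has *cost* $n$ if, on each instance in the class, the expected number of steps is at most $n$. It is *balanced with cost* $n$ if the expected number of steps taken from each state $x$ is at most $n\pi(x)$.

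Ordinary stationary runs are balanced. So is the method of Section 3.2, with cost $2(n-1)$.

Let $N(t,\varepsilon)$ be the infimum of the costs of methods with mean square error at most $\varepsilon^2$ throughout $\mathcal C(t)$. Let $N_{\rm bal}(t,\varepsilon)$ be the same infimum for balanced methods.

**Theorem 5.** *There are absolute constants $c,\varepsilon_0>0$ such that, for every $t$ and every $0<\varepsilon\le\varepsilon_0$,*

$$
c\min\Big\{\frac{t_1}{\varepsilon^2},\frac{\|t\|_2}{\varepsilon}\Big\}\le N_{\rm bal}(t,\varepsilon)\le6\min\Big\{\frac{t_1}{\varepsilon^2},\frac{\|t\|_2}{\varepsilon}\Big\}, \tag{11}
$$

$$
N(t,\varepsilon)\ge c\min\Big\{\frac{t_1}{\varepsilon^2},\frac{\max_k\sqrt k\,t_k}{\varepsilon}\Big\}. \tag{12}
$$

*Consequently, let $1\le\tau\le Q$, and consider all instances with relaxation time at most $\tau$ and with norm of the relaxation times at most $Q$. On this class, the least cost among all methods is of order $\min\{\tau/\varepsilon^2,Q/\varepsilon\}$.*

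The difficult instances are built from one simple family.

**Lemma 4.** *Let $(a_i)$ be a positive probability vector, let $s_i\ge1$, and put*

$$
P(i,j)=(1-1/s_i)\delta_{ij}+a_j/s_i .
$$

*This chain is reversible with $\pi_i\propto a_is_i$. Its $j$-th relaxation time is at most the $j$-th largest of the numbers $s_i$.*

*Proof.* Let $z=\sum_ia_is_i$. For $i\ne j$ we have $\pi_iP(i,j)=a_ia_j/z$. This proves reversibility and gives $\mathcal E(g)=z^{-1}\sum_ia_i(g_i-a(g))^2$.

Let $s_{(j)}$ be the $j$-th largest of the $s_i$. Impose the $j-1$ linear conditions $g_i=a(g)$ at the states with the largest $s_i$. Then

$$
\operatorname{Var}_\pi g\le z^{-1}\sum_ia_is_i(g_i-a(g))^2\le s_{(j)}\mathcal E(g).
$$

The Courant–Fischer theorem gives the claim. ■

*Proof of Theorem 5.* The upper bound in (11) follows from (7).

For the lower bound, write $\tau=t_1$ and $Q=\|t\|_2$. Suppose that a balanced method has mean square error at most $\varepsilon^2$ on $\mathcal C(t)$ and has cost

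$$
n\le c\min\{\tau/\varepsilon^2,\ Q/\varepsilon\}.
$$

We choose $c\le1/30$ at the end, and we assume $\varepsilon\le10^{-4}$ and $\varepsilon^2\le c/100$.

Put $m=Q/(30\varepsilon)$, so that $m\ge n$ and $m\ge Q$. Let $\{1,\dots,K\}$ consist of the index $1$ and all indices with $t_j>Q^2/m$. Let $I=\{K+1,\dots,d\}$. Then

$$
\sum_{j\le K}t_j\le m,\qquad t_j\le30\varepsilon Q\quad(j\in I). \tag{13}
$$

For the first inequality, either $t_j\le mt_j^2/Q^2$ for all $j\le K$, or $K=1$ and $t_1\le Q\le m$. We consider two cases.

**Case 1: $\sum_{j\le K}t_j^2\ge Q^2/2$.** Here the difficulty comes from rare states that are not visited.

Apply Lemma 4 on $\{0,1,\dots,K\}$. Take $s_0=1$, and take $s_j=t_j$ and $a_j=1/(6m)$ for $j\ge1$. Since $K\le m$, the remaining probability $a_0$ is positive. The chain belongs to $\mathcal C(t)$. By (13), $1\le\sum_ia_is_i\le7/6$, so

$$
\frac{t_j}{7m}\le\pi_j\le\frac16\qquad(j\ge1).
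$$

A step from any state other than $j$ leads to $j$ with probability at most $a_j$. The probability that $j$ is ever seen is therefore at most $2\pi_j+na_j\le1/2$.

Put $h(0)=0$, and let $h(1),\dots,h(K)$ be independent fair bits. Given everything the method observes, the bits at unseen states remain independent and fair. Its mean square error, averaged over $h$, is thus at least

$$
\frac14\cdot\frac12\sum_{j=1}^K\pi_j^2\ge\frac{Q^2}{784\,m^2}>\varepsilon^2 .
$$

This is a contradiction.

**Case 2: $W:=\sum_{j\in I}t_j^2>Q^2/2$.** Here the difficulty comes from a mode whose size cannot be measured.

*The instances.* For nonempty $J\subseteq I$, put $L_J=\sum_{j\in J}t_j$ and $W_J=\sum_{j\in J}t_j^2$. Take the state space $J\cup\{o\}$, with

$$
w(o)=W,\qquad w(j)=t_j^2,\qquad h=1_J .
$$

Let $P'_J$ fix $o$. On $J$, let it be the chain of Lemma 4 with $s_j=t_j$ and $a_j=t_j/L_J$. The kernel $P_J$ makes a fresh draw from $\pi$ with probability $1/\tau$, and otherwise follows $P'_J$.

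This kernel is irreducible and reversible. On centred functions, the eigenvalues of the operator $\mathrm{Id}-P_J$ are $1/\tau+(1-1/\tau)\lambda$. Here $\lambda$ is either $0$ or a reciprocal relaxation time of the chain on $J$. By Lemma 4, the $j$-th such reciprocal is at least $1/t_{j+1}$. Since $t_{j+1}\ge1$, the instance belongs to $\mathcal C(t)$. The value to be estimated is

$$
\theta_J=\frac{W_J}{W+W_J},\qquad\theta_I=\frac12 .
$$

Put $\eta=100\varepsilon$. Form a random set $J$ by deleting each element of $I$ independently with probability $\eta$. Call $J$ *good* if $L_J\ge L_I/2$ and $W_J\le(1-\eta/2)W$. By (13),

$$
\operatorname{Var}W_J\le\eta\sum_{j\in I}t_j^4\le1800\,\eta\varepsilon^2W^2 .
$$

The inequalities of Markov and Chebyshev show that $J$ fails to be good with probability at most $2\eta+7200\varepsilon^2/\eta\le0.05$. For good $J$,

$$
\theta_J\le\tfrac12-\eta/8=\tfrac12-12.5\,\varepsilon . \tag{14}
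$$

*Reduction to two streams.* Prepare a *global* stream of independent draws from $\pi$ and a *local* stream of independent draws from $(a_j)_{j\in J}$. The two initial states are taken from the global stream. A step from $x$ reads the next global draw with probability $1/\tau$. Otherwise, if $x\ne o$, it reads the next local draw with probability $1/t_x$. In the remaining cases it stays at $x$.

These probabilities do not depend on $J$, and neither do the values of $w$ and $h$ at a given label. The method thus depends on $J$ only through the two streams.

For $J=I$, the expected number of global draws is at most $2+n/\tau\le3c/\varepsilon^2$. Since the method is balanced, the expected number of local draws is at most

$$
\sum_{j\in I}\frac{n\pi(j)}{t_j}\le\frac{nL_I}{W}. \tag{15}
$$

Set

$$
M=\frac{100\,c\,QL_I}{\varepsilon W},\qquad M'=\frac{300\,c}{\varepsilon^2}.
$$

By (13), $L_I/W\ge1/(30\varepsilon Q)$, so both numbers are at least $300$.

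Let $\Omega$ be the event that the method reads at most $M$ local draws and at most $M'$ global draws, and returns a value of at least $1/2-5\varepsilon$. Markov's inequality, the error bound and (14) give

$$
\Pr\nolimits_I(\Omega)\ge0.94,\qquad\Pr\nolimits_J(\Omega)\le0.04\quad\text{for good }J. \tag{16}
$$

*Poisson counts.* We show that (16) is impossible by the second-moment method for mixtures. Put

$$
\alpha=\frac{4M}{L_I}=\frac{400\,cQ}{\varepsilon W},\qquad\gamma=\frac{2M'}{W}=\frac{600\,c}{\varepsilon^2W}.
$$

Given numbers $u_x\ge0$, generate independent Poisson counts. The local count of $j\in I$ has mean $u_j\alpha t_j$. The global count of $x\in I\cup\{o\}$ has mean $u_x\gamma w(x)$.

Let $\mathbb P_0$ be the law of the counts when all $u_x=1$. Let $\mathbb P_1$ be their law when $J$ is random as above and

$$
u_j=\frac{1_J(j)}{1-\eta},\qquad u_o=\frac1{1-\eta}.
$$

List the local and the global counts, each in uniformly random order. Given a nonempty $J$, the lists are initial segments of the two streams for $P_J$, with independent Poisson lengths. For $J=I$ under $\mathbb P_0$, the mean lengths are at least $2M$ and $2M'$. By Chebyshev's inequality, the lengths are then at least $M$ and $M'$, except with probability at most $2/M+2/M'\le0.02$.

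Run the method on these lists. Accept if it finishes before it needs more draws than the lists contain and $\Omega$ occurs. By (16), this test accepts with probability at least $0.92$ under $\mathbb P_0$. Under $\mathbb P_1$ it accepts with probability at most $0.05+0.04$. Hence

$$
\|\mathbb P_0-\mathbb P_1\|_{\rm TV}\ge0.83 . \tag{17}
$$

On the other hand, put $\lambda_j=\alpha t_j+\gamma t_j^2$, and let $u'$ be an independent copy of $u$. The formula for Poisson likelihood ratios gives

$$
1+\chi^2(\mathbb P_1\,\|\,\mathbb P_0)=\exp\Big(\frac{\gamma W\eta^2}{(1-\eta)^2}\Big)\prod_{j\in I}\mathbb E\exp\big(\lambda_j(u_j-1)(u'_j-1)\big).
$$

By (13) and $W>Q^2/2$, we have, with absolute implied constants,

$$
\max_j\lambda_j=O(c),\qquad\sum_j\lambda_j^2\le2\alpha^2W+2\gamma W\max_j(\gamma t_j^2)=O(c^2/\varepsilon^2).
$$

Take $c$ small enough that $\lambda_j\le1$. The variable $u_j-1$ is centred, is bounded by $1$ in absolute value, and has variance at most $2\eta$. Since $e^x\le1+x+x^2$ for $|x|\le1$, the $j$-th factor is at most $1+4\eta^2\lambda_j^2$. Therefore

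$$
1+\chi^2(\mathbb P_1\,\|\,\mathbb P_0)\le\exp\Big(4\eta^2\Big(\gamma W+\sum_j\lambda_j^2\Big)\Big)=e^{O(c)} .
$$

The total variation distance is at most $\frac12\sqrt{\chi^2}$. For a sufficiently small absolute constant $c$, this contradicts (17). The proof of (11) is complete.

**Unrestricted methods.** Balance was used only in (15). Fix $k$, and apply the argument to the sequence $t'=(t_1,t_k,\dots,t_k)$ of length $k$. We have $\mathcal C(t')\subseteq\mathcal C(t)$ and $\|t'\|_2\ge\sqrt k\,t_k$. Since $1\notin I$, all entries indexed by $I$ equal $t_k$. Any method of cost $n$ thus reads on average at most $n/t_k=nL_I/W$ local draws, which is the bound in (15). This proves (12).

For the last statement, take $t=(\tau,\dots,\tau)$ of length $\lfloor Q^2/\tau^2\rfloor$ in (12), and use (7) for the upper bound. ■

**Remark 3.** We have $\|t\|_2\le\sqrt{1+\log d}\,\max_k\sqrt k\,t_k$. For any prescribed $t$, unbalanced methods can therefore save at most a factor of order $\sqrt{1+\log d}$. The order in (11) is also attained without restarts, by using the plain average or the estimator of Theorem 3, whichever has the better bound.

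## 5. Example of application

Consider a space of $N$ states divided into two modes, each of probability $1/2$. The weights inside the modes are arbitrary. With probability $1/\tau$ the chain makes a fresh draw from $\pi$. Otherwise it draws from $\pi$ restricted to the current mode.

The relaxation times are $\tau$ and $N-2$ ones, so $Q^2=\tau^2+N-2$. Let $h$ be the indicator of one mode. For $n\gg\tau$, the variance of the plain average is approximately $(2\tau-1)/(4n)$.

Take $N=10^{12}$ and $\tau=10^6$. Table 1 compares the length needed by the plain average with the total length of both runs that is sufficient by (7). The entries are computed from these formulas.

**Table 1.** Number of steps for root mean square error $\varepsilon$

| $\varepsilon$ | Plain average | Pilot run and glued run |
|---|---|---|
| $10^{-2}$ | $5\cdot10^{9}$ | $8\cdot10^{8}$ |
| $10^{-3}$ | $5\cdot10^{11}$ | $8\cdot10^{9}$ |
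| $10^{-4}$ | $5\cdot10^{13}$ | $8\cdot10^{10}$ |

In every row the new method visits only a small part of the space. With uniform weights, one fixed atom in each mode would give $\mathbb E_\pi T_S\approx N/2$, and Lemma 2 would yield no improvement. The pilot run supplies enough atoms and allocates them automatically.

In this example $\varphi_1=\pm1$ and $B_1=\tau$. Theorem 2 therefore gives, for all $N$ and $\tau$,

$$
n_{\rm Var}=O\Big(\tau\log(1/\varepsilon)+\varepsilon^{-1}\sqrt{N\log(1/\varepsilon)}\Big).
$$

Separated modes are not necessary for a gain. Consider the nearest-neighbour Metropolis chain on $(\mathbb Z/L\mathbb Z)^3$, with the ratio of any two weights bounded by a fixed constant. Comparison with simple random walk gives $t_j\asymp L^2j^{-2/3}$. Hence $Q\asymp\tau\asymp L^2$, and Theorem 1 replaces the classical bound $L^2/\varepsilon^2$ by $L^2/\varepsilon$.

## 6. Concluding remarks

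Additional atoms do reduce $n_{\rm Var}$, provided that their known weights are used in the estimator. On a finite space, (1) gives the worst-case extent of this reduction, and a pilot run allocates the atoms well enough to attain it. Since $Q\ge\frac12\sqrt{|\mathcal X|-1}$, a very large space can postpone the gain to very small $\varepsilon$. Theorem 5 shows that black-box methods cannot avoid this in the worst case, while (8) allows states of small total mass to be discounted.

We have counted only steps of the chain. The methods also store the pilot run, and the method of Section 3.5 evaluates a mixture of $n$ densities. The estimators need no spectral information, but choosing $n$ from our bounds requires an upper bound on $\tau$ or $Q$.

Two questions remain open. We have not removed the factor $\sqrt{1+\log d}$ in Remark 3 for unbalanced methods and a fully prescribed spectrum. We also have no matching lower bound for continuous spaces when transition densities can be evaluated.

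## References

Aldous, D. (1987) On the Markov chain simulation method for uniform combinatorial distributions and simulated annealing. *Probability in the Engineering and Informational Sciences* **1**, 33–46.

Aldous, D. and Fill, J.A. (2002) *Reversible Markov Chains and Random Walks on Graphs*. Unfinished monograph.

Avrachenkov, K., Ribeiro, B. and Sreedharan, J.K. (2015) Bayesian inference of online social network statistics via lightweight random walk crawls. Inria Research Report 8793, arXiv:1510.05407.

Azaïs, R., Delyon, B. and Portier, F. (2018) Integral estimation based on Markovian design. *Advances in Applied Probability* **50**.

Ben-Hamou, A., Oliveira, R.I. and Peres, Y. (2018) Estimating graph parameters with random walks. arXiv:1709.00869.

Beretta, L. and Tětek, J. (2022) Better sum estimation via weighted sampling. *Proceedings of the ACM–SIAM Symposium on Discrete Algorithms*.

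Calvin, J.M., Glynn, P.W. and Nakayama, M.K. (2006) The semi-regenerative method of simulation output analysis. *ACM Transactions on Modeling and Computer Simulation* **16**.

Douc, R., Durmus, A., Enfroy, A. and Olsson, J. (2022) Boost your favorite Markov Chain Monte Carlo sampler using Kac's theorem: the Kick-Kac teleportation algorithm. arXiv:2201.05002.

Greenwood, P.E. and Wefelmeyer, W. (1995) Efficiency of empirical estimators for Markov chains. *Annals of Statistics* **23**, 132–143.

Holroyd, A.E. and Propp, J. (2010) Rotor walks and Markov chains. *Contemporary Mathematics* **520**, 105–126.

Komorowski, T., Landim, C. and Olla, S. (2012) *Fluctuations in Markov Processes*. Springer.

Łatuszyński, K., Miasojedow, B. and Niemiro, W. (2013) Nonasymptotic bounds on the estimation error of MCMC algorithms. *Bernoulli* **19**, 2033–2066.

Peres, Y., Sauerwald, T., Sousi, P. and Stauffer, A. (2017) Intersection and mixing times for reversible chains. *Electronic Journal of Probability* **22**, arXiv:1412.8458.

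Romaniuk, M. (2007) On some method for diagnosing convergence in MCMC setups via atoms and renewal sets. *Control and Cybernetics* **36**, 4.

Schuster, I. and Klebanov, I. (2021) Markov chain importance sampling: a highly efficient estimator for MCMC. *Journal of Computational and Graphical Statistics* **30**.
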